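# Minimax tomography on a convex state space: the Bloch ball is the hardest shape

Claude

*Autonomous unpublished manuscript*

**Abstract.** Non-adaptive tomography of a qubit is far less accurate, in relative entropy, than estimation of a classical bit. We ask how much of this deficit is forced by the *shape* of a state space when the measurements are chosen optimally. For every convex body $K\subset\mathbb R^3$, smooth or not, the minimax risk is $(c_*\sqrt{\Omega(K)/\pi}+o(1))/\sqrt{N\log N}$. Here $c_*$ is a universal constant and $\Omega$ is an affine-invariant integral of curvature. We prove that $\Omega\le\pi$, with equality only for ellipsoids, so the qubit is the unique hardest system with three parameters. Dimension three is critical: curved state spaces have risk of order $N^{-2/3}$ in the plane, and $N^{-1/2}$ in dimension four and above. The classical rate $1/N$ is attained by polytopes and by nothing else.

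---

The bias of a coin can be estimated from $N$ flips with relative entropy risk $O(1/N)$. Ferrie and Blume-Kohout [1] showed that Pauli tomography of a qubit has risk at least of order $1/\sqrt N$. They attributed this to *sampling mismatch*: the measurement that is hardest to predict is not among those performed, so a nearly pure state behaves like a coin observed through noise [2]. Geometrically, the Pauli statistics range over a cube while the states fill only a ball. For the Haar-uniform measurement they gave a lower bound of order $(N\log N)^{-1/2}$, and left its tightness open.

Other work has studied how to escape the mismatch, through adaptive or collective measurements [3–5], and has shown that it also affects non-adaptive testing [6]. All of this concerns quantum state spaces. Yet Ref. [1] remarks that the phenomenon is not exclusive to quantum theory. This suggests a different question. If the states filled some other convex body, how much mismatch would survive the best choice of measurements? Is there anything special about the ball?

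We answer this question in three dimensions, with the exact constant for every convex body. The answer is a version of the centro-affine surface area of convex geometry, and an isoperimetric inequality singles out the qubit. We also find the scaling for curved bodies in every other dimension, and identify the state spaces that suffer no mismatch at all.

**Prerequisites:** We use the framework of generalized probabilistic theories [7]. A state space is a convex body $K\subset\mathbb R^n$ (compact, with interior, $n\ge2$). A measurement is any family of non-negative affine functions on $K$, called effects, that sums or integrates to 1. The disk describes a rebit and the three-dimensional ball a qubit.

For a unit vector $u$, let $h(u)=\max_{x\in K}u\cdot x$, let $w(u)=h(u)+h(-u)$ be the width, and put

$$e_u(x)=\frac{h(u)-u\cdot x}{w(u)}\in[0,1].$$

Then $e_u+e_{-u}=1$, and every effect has the form $ae_u+b$ with $a,b\ge0$. So every measurement can be refined to a measure $\mu$ on the unit sphere with $\int e_v\,\mu(dv)\equiv1$, whose outcome has law $e_v(x)\mu(dv)$.

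We score an estimate $\hat x$ by the relative entropy of the measurement that it predicts worst:

$$D(x\|\hat x)=\sup_\mu\int \ell\big(e_v(x),e_v(\hat x)\big)\,\mu(dv),\qquad \ell(p,q)=p\log\frac pq-p+q .$$

For a qubit this is the measured relative entropy. Appendix D shows that the quantum relative entropy used in Ref. [1] gives the same asymptotic risk.

The $N$ samples are measured separately, with measurements $\mu_1,\dots,\mu_N$ fixed in advance. The minimax risk of the state space is

$$R_N(K)=\inf_{\mu_1,\dots,\mu_N}\ \inf_{\hat x}\ \sup_{x\in K}\ \mathbb E_x\,D(x\|\hat x).$$

It is invariant under affine transformations of $K$.

**Minimax risk:** Our formula has a statistical factor and a geometric one. The statistical factor is the minimax risk of a noisy coin in its Gaussian limit,

$$c_*=\inf_\delta\ \sup_{\theta\ge0}\ \mathbb E\,\ell\big(\theta,\delta(\theta+Z)\big),\qquad Z\sim\mathcal N(0,1).$$

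It is positive and finite. For the geometric factor, let $u$, $\kappa$ and $dS$ be the outer normal, Gauss curvature and area element of $\partial K$. Define

$$d\gamma=\frac{\sqrt\kappa\;dS}{w(u)^{(n-1)/2}},\qquad \Omega(K)=\max_{x\in K}\int e_u(x)\,d\gamma . \tag{1}$$

Appendix A extends this definition to non-smooth bodies.

**Theorem 1.** *For every convex body $K\subset\mathbb R^3$,*

$$\lim_{N\to\infty}\sqrt{N\log N}\;R_N(K)=c_*\sqrt{\Omega(K)/\pi}.$$

**Theorem 2.** *For every convex body $K\subset\mathbb R^3$, $\Omega(K)\le\pi$, with equality if and only if $K$ is an ellipsoid.*

So every three-parameter system that is not equivalent to a qubit is asymptotically strictly easier to learn than a qubit.

For a centrally symmetric body in $\mathbb R^3$, $4\Omega$ is the centro-affine surface area [8,9]. The same quantity governs approximation by polytopes in the Banach–Mazur distance [10]. In the symmetric case the inequality $\Omega\le\pi$ is classical, and our proof extends the usual argument. The new element is that $\Omega$ is the exact price of tomography.

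As an example, take the bodies $|x_1|^\alpha+|x_2|^\alpha+|x_3|^\alpha\le1$, which have been proposed as models of modified uncertainty relations [11]. They run from the stabilizer octahedron ($\alpha=1$) through the Bloch ball ($\alpha=2$) to the cube ($\alpha=\infty$). For $1<\alpha<\infty$, Theorem 1 gives

$$R_N\sim\frac{2\sqrt{\alpha-1}}{\alpha}\,\frac{c_*}{\sqrt{N\log N}} . \tag{2}$$

Enlarging the ball toward the cube makes tomography easier, and so does shrinking it toward the octahedron.

**Measurements and estimators:** The following picture explains the formula; the proofs are in the appendices. Near a smooth boundary point $z$ with normal $u$, the difficult parameter is the depth $p=e_u(x)$. An outcome $v$ acts as a coin with noise $e_v(z)$, and contributes Fisher information about $1/(e_v(z)+p)$.

The noise grows quadratically as $v$ moves away from $u$. Outcomes with noise below $s$ therefore fill a patch of size $s^{(n-1)/2}$. As $p\to0$, the total information diverges like a power for $n=2$, diverges logarithmically for $n=3$, and stays bounded for $n\ge4$.

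For $n=3$, the measure $\gamma$ gives this patch the same weight $2\pi s$ at every curved boundary point. It makes all such points equally hard, and $\Omega$ is the smallest normalization that turns it into a measurement.

When $\partial K$ is $C^2$ with positive curvature, an asymptotically optimal measurement is $\gamma/\Omega$, completed by at most one extra outcome. For the ball this is the Haar-uniform measurement. Other bodies need a small perturbation of $\gamma$. The estimator uses a small part of the data to locate the nearest boundary point. It then estimates the depth linearly and applies a nearly minimax rule for the Gaussian coin.

**Other dimensions:** The same picture gives the scaling in general.

**Theorem 3.** *Let $K\subset\mathbb R^n$ be a convex body.*

1. *If $K$ is a polytope, then $R_N=\Theta(1/N)$. Otherwise $NR_N\to\infty$.*
2. *If $n=2$, then $R_N=O(N^{-2/3})$. If $n\ge4$, then $R_N=O(N^{-1/2})$.*
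3. *Both rates in (2) are sharp whenever $\Omega(K)>0$.*

Unavoidable mismatch is thus caused by having infinitely many pure states. Incompatibility of measurements does not suffice: the cube has incompatible measurements and still attains the classical rate. Theorem 3 also shows that the rebit, a good proxy for the qubit under Pauli measurements [1], has a different exponent once the measurements are optimized.

We have not determined the leading constants for $n\ne3$, or the exact rate for bodies with $\Omega=0$ that are not polytopes. We know no closed form for $c_*$.

## Appendix A: The geometry of the boundary

Constants $c,C>0$ may depend on $K$ and on fixed auxiliary choices, but not on $N$ or the state. Standard facts on convex bodies are taken from Ref. [12].

The function $e_v(x)$ is Lipschitz in both variables, and

$$\big|e_v(x)-e_v(x')-e_u(x)+e_u(x')\big|\le C|u-v|\,|x-x'|. \tag{3}$$

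The centroid $x_*$ of $K$ satisfies $e_v(x_*)\ge1/(n+1)$ for every $v$. So every measurement $\mu$ has mass at most $n+1$. Since $\{e_v,e_{-v}\}$ is itself a measurement,

$$\max_v\ell\big(e_v(x),e_v(\hat x)\big)\le D(x\|\hat x)\le(n+1)\max_v\ell\big(e_v(x),e_v(\hat x)\big). \tag{4}$$

We also use $\ell(p,q)\le(p-q)^2/q$, and $\ell(p+a,q+a)\le\ell(p,q)$ for $a\ge0$.

To handle edges and flat faces together, we work on the parallel surface $\Sigma=\partial(K+B)$, where $B$ is the unit ball. This device goes back to Dudley's work on polytope approximation [13]. Each $y\in\Sigma$ is uniquely $z+u$, with $z\in\partial K$ and $u$ an outer unit normal at $z$. We write $y=z+u$ and $y'=z'+u'$ throughout.

The maps $y\mapsto z$ and $y\mapsto u$ are 1-Lipschitz, and $u$ is the normal of $\Sigma$ at $y$. A ball of radius $r\le1$ centered on $\Sigma$ cuts out area of order $r^{n-1}$.

At almost every $y$, the map $u$ has a symmetric differential $P$ on the tangent plane, with $0\le P\le1$. The differential of $z$ is $1-P$. Let $Q=P(1-P)$. We regard $Q$ as a quadratic form, applied to vectors after projecting them to the tangent plane. The general definition of $\gamma$ is

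$$d\gamma=w(u)^{-(n-1)/2}\sqrt{\det Q}\;dy .$$

For a $C^2$ boundary with principal curvatures $k_i$, the eigenvalues of $P$ are $k_i/(1+k_i)$ and $dy=\prod_i(1+k_i)\,dS$. So this agrees with Eq. (1).

**Lemma 1.** *Let $x\in K$ and let $v$ be a unit vector. Then $\operatorname{dist}(x+v,\Sigma)\le w(v)e_v(x)$, and every $y'\in\Sigma$ satisfies*

$$|u'-v|^2+2w(u')e_{u'}(x)\le|y'-x-v|^2+2w(v)e_v(x).$$

*Proof.* The point $x+v$ lies in $K+B$, at distance $w(v)e_v(x)$ from a supporting plane. For the inequality, expand $|(z'-x)+(u'-v)|^2$. Then use $u'\cdot(z'-x)=w(u')e_{u'}(x)$ and $v\cdot(z'-x)\le w(v)e_v(x)$. ∎

Call a compact set $A\subset\Sigma$ *regular* if $P$ is continuous on $A$ and the first-order expansion of $u$ holds uniformly at the points of $A$. By the theorems of Egorov and Lusin, there are regular sets whose complements have arbitrarily small area.

**Lemma 2.** *Let $A$ be regular. Uniformly over $a\in A$ and $y,y'\in\Sigma$ within distance $r$ of $a$,*

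$$w(u')\,e_{u'}(z)=\tfrac12Q_a(y'-y)+o(r^2)\qquad(r\to0).$$

*If also $\det Q>0$ on $A$, then $e_{u'}(z)\ge c|y'-y|^2$ for all $y\in A$ and $y'\in\Sigma$.*

*Proof.* Choose $y=y_0,\dots,y_k=y'$ on $\Sigma$ with equally spaced projections to the tangent plane at $a$. Put $G_j=h(u_j)-u_j\cdot z$, so that $G_0=0$. By the definition of $h$,

$$(z_j-z)\cdot(u_{j+1}-u_j)\le G_{j+1}-G_j\le(z_{j+1}-z)\cdot(u_{j+1}-u_j).$$

Insert the first-order expansions of $u$ and $z$ at $a$, and sum over $j$. This places $G_k$ between $\frac{k-1}{2k}Q_a(y'-y)-o(r^2)$ and $\frac{k+1}{2k}Q_a(y'-y)+o(r^2)$. Let $r\to0$ and then $k\to\infty$.

The second claim follows from the first when $y'$ is near $y$. By compactness, it remains to exclude $e_{u'}(z)=0$ with $y'\neq y$. If $u'\ne u$, take the points $z+u''$ with $u''$ on the arc from $u$ to $u'$. If $u'=u$, take the points $z''+u$ with $z''\in[z,z']$. In either case we obtain points of $\Sigma$ arbitrarily near $y$ whose effects vanish at $z$. This contradicts the local bound. ∎

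For $n=3$, the ellipse $\{Q\le2ws\}$ has area $2\pi ws/\sqrt{\det Q}$. Its area times the density of $\gamma$ is $2\pi s$.

## Appendix B: The Gaussian limit of a noisy coin

Let $\bar c$ be the supremum of the Bayes risks of finitely supported priors in the problem defining $c_*$. A two-point prior shows that $\bar c>0$. The rule $\delta(Y)=\max(Y,1)$ shows that $\bar c\le c_*\le2$.

**Lemma 3.** *We have $\bar c=c_*$. Moreover, for each $\epsilon\in(0,1)$ there is a rule $\delta\ge\epsilon$ with the following property. If $\theta_N\ge0$, $\mathbb EZ_N^2\to1$ and $Z_N\Rightarrow\mathcal N(0,1)$, then*

$$\limsup_N\ \mathbb E\,\ell\big(\theta_N,\delta(\theta_N+Z_N)\big)\le c_*+2\epsilon .$$

*Proof.* Restrict $\theta$ to $[0,T]$ and the estimate to $[\epsilon,T]$. The loss is then bounded and continuous. By Wald's minimax theorem [14], the minimax risk is the supremum of the Bayes risks of finitely supported priors, and it is attained by the Bayes rule $\delta_T$ of a least favorable prior.

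This rule is the posterior mean clipped below at $\epsilon$, so it is continuous. Clipping costs at most $\epsilon$, so its risk on $[0,T]$ is at most $\bar c+\epsilon$.

Set $\delta(Y)=\delta_T(Y)$ for $Y\le T/2$, and $\delta(Y)=Y$ otherwise. The event $Y>T/2$ contributes at most $2\,\mathbb EZ_N^2/T$ to the risk. For the event $Y\le T/2$ there are two cases.

- If $\theta_N\le T$, it contributes at most $\bar c+\epsilon+o(1)$, by weak convergence.
- If $\theta_N>T$, it has probability at most $4\,\mathbb EZ_N^2/\theta_N^2$, and the loss is at most $\theta_N\log(\theta_N/\epsilon)+T$.

For large $T$, the total is asymptotically at most $\bar c+2\epsilon$. Taking $Z_N$ Gaussian shows that $c_*\le\bar c$. ∎

## Appendix C: Lower bounds on the minimax risk

As in Ref. [1], we confine the state to a segment that ends on the boundary. We then average over the endpoint to defeat every choice of measurements. For qubits, a similar averaging appears in Ref. [6].

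Fix $\mu_1,\dots,\mu_N$, with average $\bar\mu$. For $y=z+u\in\Sigma$ and $0\le t\le1/(n+1)$, put

$$x_t=z+t\,\frac{x_*-z}{e_u(x_*)}. \tag{5}$$

Then $e_v(x_t)=e_v(z)+tb_v$, where $b_u=1$ and $|b_v|\le n+1$. For small $\sigma>0$,

$$e_v(x_\sigma)\ge\big(1-(n+1)\sigma\big)e_v(z)+\frac{\sigma}{n+1}. \tag{6}$$

By Eq. (4), $D(x_{\theta\sigma}\|\hat x)\ge\sigma\,\ell(\theta,\hat\theta)$, where $\hat\theta=e_u(\hat x)/\sigma$.

Let $v_k$ be the $k$th outcome, and put $\xi_k=\sigma b_{v_k}/e_{v_k}(x_\sigma)$. The likelihood ratio of $x_{\theta\sigma}$ to $x_\sigma$ is

$$W_\theta=\prod_k\big(1+(\theta-1)\xi_k\big).$$

Under $x_\sigma$, the $\xi_k$ are independent, centered and bounded by $(n+1)^2$. Their moments are

$$I_j(y):=\sum_k\mathbb E|\xi_k|^j=N\sigma^j\int\frac{|b_v|^j}{e_v(x_\sigma)^{j-1}}\,\bar\mu(dv).$$

**The scaling.** Suppose that $I_2(y)\le1$ for some $y$. Then the data from $x_0$ and $x_\sigma$ have $\chi^2$ divergence at most $e-1$, and hence total variation distance below $2/3$. Since $\ell(0,\hat\theta)+\ell(1,\hat\theta)\ge\log2$, the worst-case risk is at least $(\sigma\log2)/6$.

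Assume that $\Omega>0$. Choose a regular set $A$ of positive area on which $\det Q>0$, and draw $y$ uniformly from $A$. Every unit vector $v$ is the normal at some $y'\in\Sigma$, so Lemma 2 gives

$$\Pr\{e_v(z)\le s\}\le Cs^{(n-1)/2}.$$

By Eq. (6), the average of $I_2$ is at most $CN\sigma^{3/2}$ for $n=2$, and at most $CN\sigma^2$ for $n\ge4$. Taking $\sigma=cN^{-2/3}$ and $\sigma=cN^{-1/2}$, respectively, proves Theorem 3(3).

Next, a convex body is the intersection of the supporting half-spaces at those boundary points that have a unique normal. If $K$ is not a polytope, then for every $m$ there are $m$ such points $z_j$ with distinct normals. No effect $e_v$ vanishes at two of them. By compactness, there is $\eta>0$ such that each $v$ has $e_v(z_j)<\eta$ for at most one $j$.

The average of $I_2$ over these points is at most

$$C_nN\sigma^2\Big(\frac1{m\sigma}+\frac1\eta\Big),$$

where $C_n$ depends only on $n$. Taking $\sigma=m/(2C_nN)$ shows that $\liminf NR_N\ge c_nm$, with $c_n>0$ depending only on $n$. The case $m=1$ applies to every body. This proves the lower bounds in Theorem 3(1).

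**The constant.** Let $n=3$ and $\Omega>0$, and let $x^\circ$ attain the maximum in Eq. (1). Choose a regular set $A$, with $\det Q>0$ on it, such that $\Omega_A=\int_Ae_u(x^\circ)\,d\gamma$ is as close to $\Omega$ as we wish. Draw $y\in A$ from the probability measure $\nu=e_u(x^\circ)\gamma/\Omega_A$.

Fix $v$, and choose $y'\in\Sigma$ with $u'=v$. By Lemma 2, the set $\{y\in A:e_v(z)\le s\}$ lies within $C\sqrt s$ of $y'$. On this set $b_v=1+O(\sqrt s)$ and $e_u(x^\circ)=e_v(x^\circ)+O(\sqrt s)$.

If the set is non-empty, apply the expansion in Lemma 2 at one of its points. This places the set inside an ellipse $\{Q\le2(1+o(1))ws\}$. Hence, uniformly in $v$,

$$\nu\{e_v(z)\le s\}\le\frac{2\pi e_v(x^\circ)+o(1)}{\Omega_A}\,s\qquad(s\to0).$$

Now integrate over $\bar\mu$. Because $\int e_v(x^\circ)\,\bar\mu(dv)=1$, the choice of measurements drops out:

$$(\nu\otimes\bar\mu)\{e_v(z)\le s\}\le\big(2\pi/\Omega_A+o(1)\big)s .$$

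Set $\sigma^2=\Omega_A/(\pi N\log N)$. Equation (6) and integration by parts give

$$\int I_2\,d\nu\le N\sigma^2\Big(\frac{2\pi}{\Omega_A}+o(1)\Big)\log\frac1\sigma=1+o(1),\qquad \int I_3\,d\nu\le CN\sigma^2=O\Big(\frac1{\log N}\Big).$$

So for each $N$, some $y$ satisfies $I_2+\sqrt{\log N}\,I_3\le1+o(1)$. Given any subsequence, pass to a further one along which $I_2\to I\le1$.

Since $I_3\to0$, Lyapunov's theorem gives $\sum\xi_k\Rightarrow\sqrt I\,Z$. Also $\sum\xi_k^2\to I$ and $\sum|\xi_k|^3\to0$ in probability. Therefore, jointly for finitely many $\theta$,

$$W_\theta\Rightarrow\exp\!\Big((\theta-1)\sqrt I\,Z-\tfrac12(\theta-1)^2I\Big).$$

These are the likelihood ratios of the experiment $\mathcal N(\theta\sqrt I,1)$, which can be simulated from $\mathcal N(\theta,1)$.

The Bayes risk of a prior with weights $\pi_j$ at finitely many points $\theta_j$ is

$$\mathbb E\,\inf_{\hat\theta}\sum_j\pi_jW_{\theta_j}\ell(\theta_j,\hat\theta).$$

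This is the expectation of a non-negative continuous function of the likelihood ratios. Its lower limit is therefore at least the Bayes risk of the same prior for $\mathcal N(\theta,1)$. Lemma 3 gives $\liminf R_N/\sigma\ge c_*$. Letting $\Omega_A\to\Omega$ proves the lower bound in Theorem 1.

## Appendix D: An estimator that attains the bound

**A pilot estimate.** Consider repeating one informationally complete measurement, in any dimension $n$. Let $H(x,x')$ be the $L^2$ distance between the square roots of the outcome densities. Since $(\sqrt p-\sqrt q)^2\ge(p-q)^2/4$ on $[0,1]$, we have $H(x,x')\ge c|x-x'|$.

We use the following theorem of Le Cam and Birgé [15]. Suppose that every $H$-ball of radius $r$ in a model can be covered by a bounded number of balls of radius $r/2$. Then some estimator $\tilde x$ based on $N$ samples satisfies

$$\Pr\{NH^2(x,\tilde x)>t\}\le Ce^{-ct}\quad\text{for all }x\text{ and }t. \tag{7}$$

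The hypothesis holds here because $H^2(x,\cdot)$ is convex. Shrinking an $H$-ball of radius $r$ toward its center by a factor of 4 maps it into the ball of radius $r/2$. So Lebesgue measure on $K$ is doubling for $H$, and the usual volume argument bounds the covering numbers.

**The measurement.** For the rest of this appendix, $n=3$. Fix $\eta\in(0,1)$ and a regular set $A$ whose complement has area at most $\eta$. Let $\lambda=g\,dy$, where

$$g=\frac{\sqrt{\det(Q+\eta)}}{w(u)}\ \text{ on }A,\qquad g=M\ \text{ off }A.$$

Here $M$ is a large constant that depends only on $K$ and exceeds the values of $g$ on $A$. As $\eta\to0$, $\lambda\to\gamma$ in total variation. Hence $\Omega_\lambda:=\max_x\int e_u(x)\,d\lambda\to\Omega$.

Our measurement returns $y'\in\Sigma$ with probability $e_{u'}(x)\lambda(dy')/\Omega_\lambda$. One extra outcome takes the remaining probability. Since $g\ge c>0$, the measurement is informationally complete.

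For $y\in\Sigma$, put

$$F_y(y')=\max\big\{e_{u'}(z),\ |y'-y|^2/\Lambda\big\},\qquad\Lambda=4(\max w)/\eta .$$

**Lemma 4.** *Uniformly over all $y\in\Sigma$, we have $(2\pi-o(1))s\le\lambda\{F_y\le s\}\le Cs$ as $s\to0$.*

*Proof.* The upper bound holds because $g$ is bounded. For the lower bound, let $r^2=2s\min w$. By Lemma 1, $F_y\le s$ within distance $r$ of $y$. If this ball misses $A$, its mass is at least $cMr^2$, with $c$ depending only on $K$. This exceeds $2\pi s$ for large $M$.

Otherwise, pick $a\in A$ in the ball and fix $\epsilon>0$. Consider the points $y'$ near $a$ such that

$$(Q_a+\eta)(y'-y)\le2(1-\epsilon)\,w(u(a))\,s .$$

By Lemma 2, they satisfy $F_y(y')\le s$ when $s$ is small. They fill an area $(1-\epsilon-o(1))\,2\pi s/g(a)$, and on this area $g\ge g(a)-o(1)$. ∎

If $\partial K$ is $C^2$ with positive curvature, then $Q\ge c$. The same proof then works with $A=\Sigma$, $\lambda=\gamma$ and a large constant $\Lambda$.

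**Estimating the depth.** We use the scales

$$\zeta=\frac{\log^2N}{\sqrt N},\qquad\tau=\frac{\log^5N}{\sqrt N},\qquad s_N=N^{-0.48},\qquad r_N=N^{-0.1}.$$

Fix $y=z+u\in\Sigma$. Put $\psi=1/(F_y+\tau)$, with $\psi=0$ on the extra outcome, and let $L=\int\psi\,d\lambda/\Omega_\lambda$. Lemma 4 gives

$$\big(\pi/\Omega_\lambda-o(1)\big)\log N\le L\le C\log N,\qquad\int\psi^2\,d\lambda\le C/\tau .$$

Write $\mathbb E_x\psi=L\,e_u(x)+f(x)$. The function $f$ is affine, and

$$|f|\le C\int\psi\,|u'-u|\,dy'\le C\int\frac{dy'}{|y'-y|}\le C .$$

By informational completeness, every affine function has a bounded unbiased estimator, which can be chosen to depend linearly on the function. So there is a function $\psi_0$ of the outcome with $|\psi_0|\le C$ and $\mathbb E_x\psi_0=f(x)$ for all $x$.

Let $V=\mathbb E_z\psi^2$. Then $V\le L$, because $e_{u'}(z)\le F_y(y')$. If $|x-z|\le C\tau$, then $\mathbb E_x\psi=O(1)$ and $\mathbb E_x\psi^2=V+O(1)$.

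Let $\bar\phi$ be the average of $(\psi-\psi_0+G)/L$ over $N_2\sim N$ samples, where each $G$ is an independent $\mathcal N(0,L-V)$ variable. The added noise only fixes the variance. Randomization is harmless, since $D$ is convex in $\hat x$.

For $|x-z|\le C\tau$, the statistic $\bar\phi$ has mean $e_u(x)$ and variance $(1+o(1))\sigma^2$, where $\sigma^2=1/(N_2L)$ satisfies

$$\frac{c}{N\log N}\le\sigma^2\le\frac{\Omega_\lambda+o(1)}{\pi N\log N}.$$

The non-Gaussian summands of $\bar\phi/\sigma$ are bounded by $C\sigma/\tau\to0$, so the central limit theorem applies. With the rule $\delta$ of Lemma 3, we obtain

$$\mathbb E_x\,\ell\big(e_u(x),\,\sigma\delta(\bar\phi/\sigma)\big)\le\big(c_*+2\epsilon+o(1)\big)\sigma . \tag{8}$$

This holds along every sequence of admissible pairs $(x,y)$, and hence uniformly.

**The estimator and its risk.** Compute the pilot $\tilde x$ from $\lfloor N/\log N\rfloor$ samples, and keep the other $N_2$ for $\bar\phi$. By Eq. (7), with probability at least $1-N^{-2}$,

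$$H(x,\tilde x),\quad|x-\tilde x|,\quad\max_v|e_v(x)-e_v(\tilde x)|\quad\text{are all at most }\zeta. \tag{9}$$

Condition on a pilot for which this holds. Let $z$ be a boundary point nearest to $\tilde x$, let $u$ be an outer normal at $z$, and put $U=\{v:e_v(z)\le s_N\}$. If $\min_ve_v(\tilde x)\le\tau$, then $x$ and $\tilde x$ are within $C\tau$ of $z$.

*Case 1: $\min_ve_v(\tilde x)\le\tau$, and $U$ lies within distance $r_N$ of $u$.*

Put $p=e_u(x)$, and let $C_1$ be a constant for which Eq. (9) guarantees $p\le C_1\tau$. Report the point $\hat x=x_{\hat p}$ of the segment (5), where

$$\hat p=\min\{\sigma\delta(\bar\phi/\sigma),\ C_1\tau\}.$$

The truncation can only decrease $\ell(p,\hat p)$.

For $v\notin U$, both $e_v(x)$ and $e_v(\hat x)$ exceed $s_N/2$, and they differ by $O(\tau)$. Their loss is $O(\tau^2/s_N)=O(N^{-0.51})$.

For $v\in U$, Eq. (3) gives

$$e_v(x)=e_v(z)+p+O(r_N\tau),\qquad e_v(\hat x)=e_v(z)+\hat p+O(r_N\tau).$$

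Subtract $(e_v(z)-Cr_N\tau)_+$ from both. This does not decrease $\ell$, and it leaves non-negative numbers within $O(r_N\tau)$ of $p$ and $\hat p$. Since $p\le C_1\tau$ and $\epsilon\sigma\le\hat p\le C_1\tau$, such a shift changes $\ell$ by at most $r_N\tau$ times a power of $\log N$. The loss is therefore at most $\ell(p,\hat p)+O(N^{-0.51})$.

Every measurement $\mu$ satisfies $\mu(U)\le1+Cr_N$. To see this, evaluate $\int e_v\,d\mu=1$ at a state where $e_u=1$. Hence

$$D(x\|\hat x)\le(1+Cr_N)\,\ell(p,\hat p)+O(N^{-0.51}).$$

By Eq. (8), the conditional risk is at most $(c_*+2\epsilon+o(1))\sigma$.

*Case 2: all other pilots.*

Report $\hat x=(1-t)\tilde x+tx_*$, with $t=N^{-0.55}$. An effect with $e_v(\tilde x)>\tau$ has loss $O(\zeta^2/\tau)=o((N\log N)^{-1/2})$.

Suppose instead that $e_v(\tilde x)\le\tau$. Then $v\in U$. Since Case 1 fails, $U$ also contains some $v'$ with $|v'-v|\ge r_N/2$. The identity $e_v+e_{-v}=1$ keeps $v'$ a fixed distance away from $-v$. The function $h(v)-v\cdot z$ is convex and homogeneous in $v$, so all effects on the arc from $v$ to $v'$ are at most $Cs_N$ at $z$.

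On this arc, within distance $r_N$ of $v$, choose at least $cr_N/\sqrt{s_N}$ points $v_j$ that are $3\sqrt{s_N}$ apart. The balls of radius $\sqrt{s_N}$ around the points $z+v_j$ are disjoint. By Lemma 1, together they cut out area at least $cr_N\sqrt{s_N}$ on $\Sigma$. The same lemma shows that on this area $|u'-v|\le Cr_N$ and $e_{u'}(x),e_{u'}(\tilde x)\le Cs_N$.

Put $d=|e_v(x)-e_v(\tilde x)|$. Equations (3) and (9) give

$$\zeta^2\ge H^2(x,\tilde x)\ge c\,r_N\sqrt{s_N}\;\frac{(d-Cr_N\zeta)_+^2}{s_N}.$$

Thus $d\le C\zeta\,(r_N+s_N^{1/4}r_N^{-1/2})\le t$ for large $N$. Since $e_v(\hat x)\ge t/4$, the loss is at most $16t$. By Eq. (4), Case 2 has loss $o((N\log N)^{-1/2})$.

Finally, in both cases $e_v(\hat x)\ge cN^{-0.55}$ for every $v$, whatever the data. So the failure of Eq. (9) contributes only $O(N^{-2}\log N)$ to the risk. Altogether,

$$\limsup_N\sqrt{N\log N}\,R_N\le(c_*+2\epsilon)\sqrt{\Omega_\lambda/\pi}.$$

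Letting $\epsilon,\eta\to0$ completes the proof of Theorem 1.

**Quantum relative entropy.** For a qubit, the quantum relative entropy is at least $D$, so the lower bound carries over. It equals the relative entropy of the measurement in the estimate's eigenbasis, plus the entropy that the true state gains when dephased in that basis.

The first term is at most $D$. For the second, dephasing lowers $|x|^2$ by at most $|x-\hat x|^2=O(\tau^2)$ on the event (9). The derivative of the entropy with respect to $|x|^2$ has only a logarithmic singularity, so the gain is $O(\tau^2\log N)$. Off the event (9), the loss is still $O(\log N)$. The limit is therefore unchanged.

## Appendix E: Upper bounds in other dimensions

Let $\tilde x$ satisfy Eq. (7), and hedge it to $\hat x=(1-t)\tilde x+tx_*$. Put

$$\Delta=\max_v\Big(\sqrt{e_v(x)}-\sqrt{e_v(\tilde x)}\Big)^2 .$$

For $p=e_v(x)$ and $q=e_v(\hat x)$, we have $q\ge t/(n+1)$ and $d:=|\sqrt p-\sqrt q|\le\sqrt\Delta+\sqrt t$. Also $\ell(p,q)\le8d^2+2d^4/q$. Hence $D(x\|\hat x)\le C(t+\Delta^2/t)$.

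So if a measurement satisfies $\Delta\le CH^{2\omega}$, then Eq. (7) and the choice $t=N^{-\omega}$ give $R_N=O(N^{-\omega})$. It remains to find $\omega$ in three cases.

*Any body.* Every informationally complete measurement has $\Delta\le C|x-\tilde x|\le CH$. This gives $\omega=1/2$.

*Polytopes.* Give each facet effect positive weight, and add one outcome to complete the measurement. By Farkas' lemma, each $e_v$ is a non-negative combination of facet effects. Evaluating at $x_*$ shows that the coefficients sum to at most $n+1$. The function $(\sqrt p-\sqrt q)^2$ is convex and homogeneous, hence subadditive, so $\Delta\le CH^2$. This gives $\omega=1$.

*The plane.* Measure as in Appendix D, with $\lambda$ equal to arc length on $\Sigma$. Fix $v$, and put

$$p=\max\{e_v(x),e_v(\tilde x)\},\qquad d=|e_v(x)-e_v(\tilde x)|.$$

We may assume that $p>0$. Apply Lemma 1 to the midpoint of $x$ and $\tilde x$. It gives a subset of $\Sigma$ of length at least $c\sqrt p$, on which $|u'-v|\le C\sqrt p$ and $e_{u'}(x)+e_{u'}(\tilde x)\le Cp$. By Eq. (3),

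$$H^2\ge c\sqrt p\;\frac{(d-C\sqrt p\,H)_+^2}{p},$$

so $d\le Cp^{1/4}H$. Therefore

$$\Big(\sqrt{e_v(x)}-\sqrt{e_v(\tilde x)}\Big)^2\le\frac{d^2}p\le\min\Big\{p,\frac{CH^2}{\sqrt p}\Big\}\le CH^{4/3}.$$

This gives $\omega=2/3$, and completes the proof of Theorem 3.

## Appendix F: The hardest state space

Let $n=3$ and $x\in K$, and write $|\cdot|$ for volume. Since $\det Q=\det P\,\det(1-P)$, the Cauchy–Schwarz inequality gives

$$\Big(\int e_u(x)\,d\gamma\Big)^2\le\int_\Sigma e_u(x)\,w\,\det(1-P)\,dy\ \cdot\int_\Sigma e_u(x)\,w^{-3}\det P\,dy .$$

Almost every point of $\partial K$ has a unique normal, and almost every normal has a unique contact point. So we may apply the area formula to the maps $y\mapsto z$ and $y\mapsto u$.

The first factor equals $\int_{\partial K}(h(u)-u\cdot x)\,dS=3|K|$. The second equals

$$\int_{S^2}e_u(x)\,w^{-3}\,du=\frac12\int_{S^2}w^{-3}\,du=\frac32\,|(K-K)^\circ| .$$

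Here we used that $w$ is even, that $e_u+e_{-u}=1$, and that $w$ is the support function of $K-K$. The symbol $\circ$ denotes the polar body.

We now use two classical inequalities [12].

- The Brunn–Minkowski inequality gives $|K-K|\ge8|K|$, with equality only if $K$ has a center of symmetry.
- The Blaschke–Santaló inequality gives $|E|\,|E^\circ|\le(4\pi/3)^2$ for every origin-symmetric convex body $E$, with equality only for ellipsoids.

Together they yield

$$\Omega^2\le\frac92|K|\,|(K-K)^\circ|\le\frac9{16}|K-K|\,|(K-K)^\circ|\le\pi^2 .$$

Equality forces $K$ to be centrally symmetric and $K-K$ to be an ellipsoid, so $K$ is an ellipsoid.

Conversely, the unit ball has $\kappa=1$ and $w=2$, so $\Omega=\pi$. Theorem 1 shows that $\Omega$ inherits affine invariance from $R_N$. Hence every ellipsoid has $\Omega=\pi$, which proves Theorem 2.

Finally, we derive Eq. (2); the corresponding affine surface areas are known [16]. The measure $\gamma$ is the Riemannian area of the metric $du\cdot dz/w(u)$, and this metric does not change when the normal is rescaled. Let $1/\alpha+1/\alpha'=1$. In the positive octant, write $z_i=t_i^{2/\alpha}$ and $u_i=t_i^{2/\alpha'}$ with $t\in S^2$. Then $w=2$, and the metric is $2|dt|^2/(\alpha\alpha')$.

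The coordinate planes meet $\Sigma$ in a null set, so $\gamma$ has total mass $8\pi/(\alpha\alpha')$. By central symmetry, $\Omega$ is half of this mass, namely $4\pi(\alpha-1)/\alpha^2$.
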